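# Unknown Insulin Kinetics Need Not Widen the Glycemic Safety Tube: A Closed-Form Controller for Insulin Pathways of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An artificial pancreas must dose insulin without knowing how fast or how strongly it acts in the individual patient. This paper asks how much safety that ignorance costs.

Glucose follows the Bergman equation with known basal values. Meals are unannounced, and their known bound dominates the uncertainty in glucose effectiveness. The insulin pathway is an unknown linear time-invariant system of any order, with a monotone step response no slower than a known reference.

We give a closed-form law driven by delayed, sampled and noisy glucose readings, with two feasibility conditions that can be checked in advance. Under these conditions, with known insulin sensitivity and a fasting start, glucose never leaves the safety tube. With an unknown constant sensitivity, hypoglycemia never occurs and the total measured hyperglycemic exposure is finite.

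For a noise-free sensor with constant delay, the conditions are also necessary for fully personalized control in two cases: when the reference only bounds the duration of insulin action, and when the population includes patients with no pump reserve. In these cases one controller serves the whole population whenever personalized controllers can, up to an arbitrarily small margin on the lower glucose limit.

**Keywords:** Artificial Pancreas Systems; Safety-Critical Control; Unknown Distributed Delay; Insulin on Board; Output Feedback; Fundamental Limitations

## 1 Introduction

In type 1 diabetes, an artificial pancreas uses a continuous glucose monitor (CGM) and an insulin pump to keep glucose within 70–180 mg/dL [1]. Delivered insulin cannot be withdrawn, and its speed and strength differ between patients. Unannounced meals make these differences hard to learn, because a flat glucose trace may mean either that a dose has not yet acted or that a meal has hidden its action.

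Singh, Das, Basu and Jagtap [2] proposed Glycemic Safety Tube Control, a closed-form law for the three-state Bergman model [3] that needs no patient identification. Their conditions are sufficient only. They involve derivatives of closed-loop signals and presuppose error bounds on the unmeasured insulin states. The authors leave higher-order models, subcutaneous delivery and CGM delay open. Their work also raises a more basic question: can a patient-independent controller guarantee as much as a personalized one?

Existing results address parts of this question. The fundamental limitations in [4–6] concern known patients and known meals. Insulin-on-board constraints are widely used [7], and positivity of an insulin-on-board feedback has been used to exclude hypoglycemia in a linear model [8, 9]. Such feedback is a form of predictor control [10], of which on–off versions appear in flow control [11]. For uncertain distributed delays, predictor theory gives stability under small mismatch [12] or through adaptation [13], but these results do not determine the best achievable tube. A self-tuning controller for announced meals was evaluated by simulation in [14].

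We combine a predictor with a cap on the correction rate. The main new observation is that a capped predictor designed for the slowest patient preserves both glucose limits for every faster patient, however large the mismatch.

The contributions are as follows, under Assumptions 1–3 below.

- We give a closed-form law for insulin pathways of unknown order and delay. Under two feasibility conditions, with known sensitivity and a fasting start, it holds the tube at all times (Theorem 3.3(a)).
- For unknown constant sensitivity, one adaptive gain gives finite measured hyperglycemic exposure and never causes hypoglycemia (Theorem 3.3(b)).
- We prove a limitation for all personalized controllers, including those that suspend basal insulin (Theorem 4.1). It matches our conditions in the two cases named in the abstract (Corollary 4.2).
- For the linear model of [8], with known sensitivity and no sub-basal dosing, the infimal tube width is the meal bound times the mean reference lag, for every adequate pump (Proposition 4.3).

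## 2 System Description and Problem Formulation

This section states the model, the uncertainty and the control problem.

### 2.1 System Model

Let $G>0$ be absolute glucose, $X$ insulin action, $D$ meal appearance and $u\in[0,\overline u]$ the infusion rate. The basal glucose $G_b$ and basal infusion $u_b$ are known. The dynamics are

$$\dot G=-S_G(t)(G-G_b)-XG+D(t),\tag{1}$$

$$X(t)=S_I\,\mathbb E\big[u(t-T)-u_b\big].\tag{2}$$

Here $S_I$ is the insulin sensitivity, and $T\ge0$ is a random variable whose distribution function $K$ is the normalized step response of the insulin pathway. The system is deterministic: the expectation is notation for convolution with $dK$.

In the model of [2], $T$ is a sum of independent exponential variables with rates $n$ and $P_2$, and $S_I=P_3/(P_2nV)$. Subcutaneous compartments, parallel routes and transport delays change only $K$ and $S_I$.

The CGM reading is

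$$y(t)=e^{-\nu(t)}\,G(t-\theta(t)).\tag{3}$$

**Assumption 1.** The pair $(K,S_I)$ is unknown and constant in time. It satisfies $K\ge K_{\rm ref}$ pointwise and $S_I\in[\underline S_I,\overline S_I]$, where the distribution function $K_{\rm ref}$ and the positive bounds are known.

For a compartment chain with rates in a box, $K_{\rm ref}$ is the response with the smallest rates. If only a bound on the duration of action is known, $K_{\rm ref}$ is a unit step at that bound.

**Assumption 2.** The signals $D,S_G,\theta,\nu$ are Borel measurable and satisfy the known bounds

$$0\le D\le\overline D,\qquad 0\le\underline S_G\le S_G\le\overline S_G,\qquad 0\le\theta\le\overline\theta,\qquad 0\le\nu\le\overline\nu .$$

The varying delay covers sample-and-hold readings. A two-sided relative error takes the form (3) after the reading is rescaled. We write $T_0$ for a random variable with distribution function $K_0(t)=K_{\rm ref}(t-\overline\theta)$. It represents the slowest admissible lag from pump to reading.

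### 2.2 Control Objective

Fix a tube $[\underline G,\overline G]$ with $0<\underline G\le G_b<\overline G$. Equations (1)–(2) hold for $t\ge-\overline\theta$, glucose lies in the tube on $[-\overline\theta,0]$, and the loop closes at $t=0$. Write $x^+=\max\{x,0\}$.

**Problem 2.1.** Design one feedback from $y$ such that, for all admissible patients and signals:

1. $G(t)\ge\underline G$ for all $t\ge0$;
2. $u(t)\in[0,\overline u]$ for all $t\ge0$;
3. the hyperglycemic exposure $\mathcal E=\int_0^\infty(1-\overline G/y(t))^+\,dt$ is finite.

When $S_I$ is known, we also seek $G(t)\le\overline G$ for all $t\ge0$.

### 2.3 Uncertainty Characterization

Define

$$\underline X=\frac{\underline S_G(G_b-\underline G)}{\underline G},\qquad \overline X=\frac{\overline D-\underline S_G(\overline G-G_b)}{\overline G},\qquad c=\overline X-\underline X,\qquad a=\underline S_G+\overline X .$$

Thus $\underline X$ is the largest constant action that is safe during a fast, and $\overline X$ is the smallest that contains a sustained maximal meal.

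**Assumption 3.** $c>0$ and $\overline S_G\le a$.

If $c\le0$, constant action already holds the tube. The second inequality reads $\overline D\ge\overline S_G\overline G-\underline S_GG_b$, and it follows from the first when $S_G$ is known.

We work with $\ell=\ln(G/\underline G)$, so the tube is $0\le\ell\le W:=\ln(\overline G/\underline G)$. Let

$$\phi(\ell)=\max_{S\in\{\underline S_G,\overline S_G\}}\Big\{\frac{\overline D+SG_b}{\underline G}\,e^{-\ell}-S\Big\}.\tag{4}$$

**Lemma 2.2.** Every solution of (1) satisfies

$$\underline X-a\ell^+-X\ \le\ \dot\ell\ \le\ \phi(\ell)-X.\tag{5}$$

The function $\phi$ is convex and decreasing. For $z\ge0$ and $\ell_1\le\ell_2\le W$,

$$\phi(W+z)=\overline X-a(1-e^{-z}),\qquad \phi(\ell_1)-\phi(\ell_2)\ge a(\ell_2-\ell_1).\tag{6}$$

**Proof.** We have $\dot\ell=D/G+S_G(G_b/G-1)-X$, which gives the upper bound.

For the lower bound, consider $\min_S S(G_b/G-1)$ as a function of $\ell$. It is nonincreasing and equals $\underline X$ at $\ell=0$. Its slope is at least $-(\underline S_G+\underline X)$ for $\underline G\le G\le G_b$, and at least $-\overline S_G$ for $G\ge G_b$. Both numbers are at least $-a$.

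Finally, $\phi$ is a maximum of convex decreasing functions, and it equals $ae^{W-\ell}-\underline S_G$ when $G>G_b$. This gives the identity in (6) and $\phi'(W)=-a$. Convexity gives the inequality. ∎

Differential relations are understood almost everywhere. We repeatedly use the comparison principle for scalar differential equations.

## 3 Control Design

The controller has three stages. It bounds the insulin still to act, computes a capped correction, and converts that correction into an infusion rate.

### 3.1 Bounded Transformation Function

Following [2], let $\Psi:\mathbb R\to[0,1]$ be Lipschitz, with $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,\infty)$. Fix a transition width $\eta>0$ and a margin $\varepsilon\ge\eta+\overline\nu$.

### 3.2 Stage I: Insulin on Board

Let $v$ be the requested correction, with $v=0$ at negative times. Define

$$J(t)=\int_0^\infty H(r)\,v(t-r)\,dr,\qquad H(r)=\mathbb E\big[e^{a(T_0-r)};\,T_0>r\big].\tag{7}$$

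This is the predictor term of [10] for the reference pathway. It does not depend on the patient's $K$. We put $M=\mathbb E\,e^{aT_0}$, so that $H\le M$.

### 3.3 Stage II: Capped Correction

For $t\ge0$, set

$$v(t)=c\,\Psi\!\left(\frac{\ln(y(t)/\underline G)-J(t)}{\eta}\right).\tag{8}$$

The cap $v\le c$ provides the robustness. A fast patient has already used some of the insulin counted in $J$, but also responds sooner to new doses. Since past corrections never exceeded the rate at which new ones can be given, the second effect makes up for the first.

### 3.4 Stage III: Dose Scale

The infusion rate is

$$u(t)=u_b+\gamma(t)\,\big(\underline X+v(t)\big).\tag{9}$$

If $S_I$ is known, take $\gamma\equiv1/S_I$. Otherwise take

$$\dot\gamma=\mu\gamma\,\big(1-\overline G/y\big)^+,\qquad \gamma(0)=\frac1{2\overline S_I},\qquad 0<\mu\le\frac{b^2}{16\,\overline X M},\tag{10}$$

where

$$\sigma_0=\frac{\underline S_I}{2\overline S_I},\qquad b=(\underline S_G+\sigma_0\overline X)\,e^{-\sigma_0\overline X\,\mathbb ET_0}.$$

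Dead-zone adaptation is classical [15], and multiplicative adaptation appears in models of β-cell compensation [16]. Here we must show in addition that $\gamma$ never overshoots $1/S_I$.

When $M<\infty$, the closed loop is a Volterra system with locally Lipschitz nonlinearities. Since $v\le c$ and $\gamma$ grows at most exponentially, it has a unique global solution.

### 3.5 Feasibility Conditions

1. **Actuation condition:**
$$\underline S_I(\overline u-u_b)\ge\overline X.\tag{FC1}$$

   *Interpretation:* the pump can contain a sustained maximal meal in the most resistant patient.

2. **Meal challenge condition:** the solution of
$$\dot\ell_*=\phi(\ell_*)-\underline X-cK_0(t),\qquad\ell_*(0)=\varepsilon,\tag{11}$$
   satisfies
$$\ell_*(t)\le W\quad\text{for all }t\ge0.\tag{FC2}$$

   *Interpretation:* the slowest patient starts a maximal meal after a fast. After the sensor delay, the infusion steps to the level that balances this meal. Glucose must not overshoot the tube.

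Both conditions involve only known data, and (11) is scalar whatever the order of the pathway.

**Lemma 3.1.** Under (FC2), for every $\tau\ge0$,

$$W-\ell_*(\tau)\ge c\int_\tau^\infty e^{a(s-\tau)}\big(1-K_0(s)\big)\,ds.\tag{12}$$

In particular, $c(M-1)/a\le W-\varepsilon$, so $M<\infty$.

**Proof.** By (6), the function $h=W-\ell_*\ge0$ satisfies $\dot h\le-ah-c(1-K_0)$. Multiply by $e^{as}$, integrate over $[\tau,N]$, use $h(N)\ge0$, and let $N\to\infty$. ∎

The next lemma bounds the action still to come from past doses.

**Lemma 3.2.** Let $T'\ge0$ have distribution function at least $K_0$. For $t_0\in\mathbb R$ and Borel $w:\mathbb R\to[0,c]$, define

$$q_w(\tau)=\mathbb E\big[w(t_0+\tau-T');\,T'>\tau\big].$$

Then

$$\int_0^\infty e^{a\tau}q_w(\tau)\,d\tau\le\int_0^\infty H(r)\,w(t_0-r)\,dr,$$

with equality if $T'=T_0$. In particular, $\int_0^\infty H=\int_0^\infty e^{a\tau}(1-K_0(\tau))\,d\tau$.

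**Proof.** Let $\Phi(s)=\int_0^se^{a(s-r)}w(t_0-r)\,dr$. By Tonelli's theorem, the two sides are $\mathbb E\Phi(T')$ and $\mathbb E\Phi(T_0)$. The function $\Phi$ is nondecreasing, and $T'$ is stochastically no larger than $T_0$. ∎

### 3.6 Main Result

A *basal start* means that $u=u_b$ for $t<0$. A *fasting start* means that $u=u_b+\underline X/S_I$ for $t<0$ and $G(0)\le e^\varepsilon\underline G$.

**Theorem 3.3.** Suppose that Assumptions 1–3, (FC1) and (FC2) hold, and apply (7)–(9).

**(a) Known sensitivity.** Let $\gamma\equiv1/S_I$. From a fasting start, for all $t\ge0$,

$$G(t)\in[\underline G,\overline G],\qquad u(t)\in[u_b,\overline u].$$

From a basal start the same holds, with the upper glucose bound replaced by $\limsup_{t\to\infty}G(t)\le\overline G$.

**(b) Unknown sensitivity.** Let $\gamma$ follow (10). From a basal start, $G(t)\ge\underline G$ and $u(t)\in[u_b,\overline u]$ for all $t\ge0$, and

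$$\mathcal E\le\frac1\mu\ln\frac{2\overline S_I}{S_I}.\tag{13}$$

If $\theta$ is constant and $\nu\equiv0$, then also $\limsup_{t\to\infty}G(t)\le\overline G$.

**Proof.** Put $\sigma=S_I\gamma$ for $t\ge0$. For $t<0$, put $\sigma=1$ for a fasting start and $\sigma=0$ for a basal start. Then $S_I(u-u_b)=\sigma(\underline X+v)$ at all times. Define the requested action and a bound on its shortfall by

$$X^0(t)=\underline X+\mathbb E\,v(t-T),\qquad \Delta(t)=\overline X\,\mathbb E\big[1-\sigma(t-T)\big].$$

In Steps 1 and 2, fix any $t_1\ge0$ such that $\sigma\le1$ up to time $t_1$. Up to that time,

$$X^0-\Delta\le X\le X^0.\tag{14}$$

**Step 1: the lower boundary.** Consider the times $t\in[0,t_1]$ at which $\ell(t-\vartheta)\ge J(t)$ for some $\vartheta\in[0,\overline\theta]$. This set is closed because $\ell$ and $J$ are continuous. It contains $0$ because $J(0)=0$.

Let $t_0$ be its largest element, with witness $\vartheta$. By (8), $v=0$ on $(t_0,t_1]$. Put $s_0=t_0-\vartheta$ and $T'=T+\vartheta$. The distribution function of $T'$ is at least $K_0$.

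Let $0\le\tau\le t_1-s_0$. On the event $T'<\tau$, the time $s_0+\tau-T=t_0+\tau-T'$ lies in $(t_0,t_1]$. The event $T'=\tau$ is null for all but countably many $\tau$. Hence $X^0(s_0+\tau)=\underline X+q_v(\tau)$ almost everywhere. By (5) and (14),

$$\dot\ell(s_0+\tau)\ge-a\,\ell(s_0+\tau)^+-q_v(\tau).$$

By Lemma 3.2, the function

$$e^{-a\tau}\Big(J(t_0)-\int_0^\tau e^{as}q_v(s)\,ds\Big)$$

is nonnegative. It therefore satisfies the same relation with equality, and it starts at $J(t_0)\le\ell(s_0)$. Comparison gives $\ell(t_1)\ge0$.

**Step 2: the upper boundary.** Let $Z\ge0$ solve

$$\dot Z=-a(1-e^{-Z})+\Delta,\qquad Z(-\overline\theta)=0.\tag{15}$$

We claim that

$$\ell(t_1)\le W+Z(t_1).\tag{16}$$

We first construct a time $s_0\in[-\overline\theta,t_1]$ and a function $\Lambda$ on $[0,t_1-s_0]$ such that

$$\Lambda(0)\ge\ell(s_0),\qquad\Lambda\le W,\qquad\dot\Lambda(\tau)\ge\phi(\Lambda(\tau))-(X+\Delta)(s_0+\tau).\tag{17}$$

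Let $\mathcal B$ be the closed set of $t\in[0,t_1]$ at which $\ell(t-\vartheta)\le J(t)+\varepsilon$ for some $\vartheta\in[0,\overline\theta]$. Since $\varepsilon\ge\eta+\overline\nu$, we have $v=c$ on $[0,t_1]\setminus\mathcal B$.

Suppose first that $\mathcal B$ is empty. Then $\ell(0)>\varepsilon$, so the start is basal and $X=\overline X-\Delta$ on $[0,t_1]$. The choice $s_0=0$, $\Lambda\equiv W$ satisfies (17).

Otherwise let $t_0=\max\mathcal B$, with witness $\vartheta$, and put $s_0=t_0-\vartheta$ and $T'=T+\vartheta$. The withheld correction $c-v$ is nonnegative and vanishes on $(t_0,t_1]$. As in Step 1,

$$X^0(s_0+\tau)=\overline X-q_{c-v}(\tau)=\underline X+cK_0(\tau)+p(\tau),\qquad p:=c(1-K_0)-q_{c-v}.$$

Since $0\le q_{c-v}(\tau)\le c\,\mathbb P(T'>\tau)$, we have $0\le p\le c(1-K_0)$. Lemma 3.2, applied to $c-v$, gives

$$\int_0^\infty e^{a\tau}p(\tau)\,d\tau\ \ge\ c\int_0^\infty H(r)\,dr-\int_0^\infty H(r)\big(c-v(t_0-r)\big)\,dr\ =\ J(t_0).\tag{18}$$

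Define

$$m(\tau)=\int_\tau^\infty e^{a(s-\tau)}p(s)\,ds,\qquad\Lambda=\ell_*+m.$$

By (18), $\Lambda(0)\ge\varepsilon+J(t_0)\ge\ell(s_0)$. By (12), $\ell_*\le\Lambda\le W$. Since $\dot m=-am-p$, relations (11) and (6) give

$$\dot\Lambda=\phi(\ell_*)-am-X^0\ge\phi(\Lambda)-X^0.$$

Together with (14), this proves (17).

In either case, put $z(\tau)=\ell(s_0+\tau)-\Lambda(\tau)$. Wherever $z\ge0$, convexity of $\phi$ and $\Lambda\le W$ give

$$\dot z\le\phi(\Lambda+z)-\phi(\Lambda)+\Delta\le\phi(W+z)-\phi(W)+\Delta=-a(1-e^{-z})+\Delta.$$

Since $z(0)\le0\le Z(s_0)$, comparison proves (16).

**Step 3: known sensitivity.** Here $\sigma\le1$ always, so Steps 1 and 2 apply to every $t_1$. From a fasting start, $\Delta\equiv0$ and $Z\equiv0$. From a basal start, $\Delta(t)=\overline X(1-K(t))\to0$, so $Z(t)\to0$. Whenever $\sigma\le1$, condition (FC1) gives

$$0\le u-u_b\le\overline X/S_I\le\overline u-u_b.\tag{19}$$

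This proves (a).

**Step 4: the adaptive gain does not overshoot.** Under (10), $\sigma$ is nondecreasing and $\sigma_0\le\sigma(0)\le1/2$. Put $f=1-\sigma$, and let $[0,t^*)$ be the maximal interval on which $f>0$. Steps 1 and 2 apply on this interval.

We first make (15) linear. The function $Y=e^Z$ solves $\dot Y=a-(a-\Delta)Y$ with $Y(-\overline\theta)=1$. With $b_0=\underline S_G+\sigma_0\overline X\le a$, we have

$$a-\Delta(t)\ge b_0-\sigma_0\overline X\,(1-K(t)),\qquad\int_{-\overline\theta}^\infty(1-K(t))\,dt\le\mathbb ET_0.$$

Variation of constants gives $Y\le e^{\sigma_0\overline X\mathbb ET_0}\,a/b_0=a/b$. Therefore $R=1-1/Y\ge0$ satisfies

$$\dot R=\frac{-aR+\Delta}{Y}\le-bR+\Delta,\qquad R(-\overline\theta)=0.$$

By (16), and because $G\le\overline G$ on $[-\overline\theta,0]$,

$$\big(1-\overline G/y(t)\big)^+\le R(t')\le\int_{-\infty}^{t'}e^{-b(t'-s)}\Delta(s)\,ds,\qquad t'=t-\theta(t).\tag{20}$$

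Now put $\lambda=b/2$, $F(t)=e^{\lambda t}f(t)$ and $F^*(t)=\max_{[0,t]}F$. Since $f(0)\ge1/2$, we have $f(s)\le2F^*(t)e^{-\lambda s}$ for all $s\le t$, including negative $s$. Thus

$$\Delta(s)\le2\overline X\,F^*(t)\,e^{-\lambda s}\,\mathbb Ee^{\lambda T}.$$

Insert this in (20) and use $\mathbb Ee^{\lambda(T+\overline\theta)}\le M$. The bound on $\mu$ in (10) then gives

$$-\dot f(t)=\mu\sigma\big(1-\overline G/y\big)^+\le\frac{4\mu\overline XM}{b}F^*(t)e^{-\lambda t}\le\frac\lambda2F^*(t)e^{-\lambda t}.$$

Equivalently, $\dot F\ge\lambda(F-F^*/2)$.

Suppose $F$ is nondecreasing on $[0,t]$ for some $t<t^*$, as it is for $t=0$. Then $F(t)=F^*(t)>0$. By continuity, $F>F^*/2$ slightly beyond $t$, so $F$ keeps increasing there. Hence $F$ is nondecreasing on all of $[0,t^*)$. It follows that $f(t)\ge e^{-\lambda t}/2$, and so $t^*=\infty$.

Step 1 and (19) now hold at all times. Integrating (10) and using $\gamma<1/S_I$ gives (13). Finally, $G\le\overline G\,a/b$, so $G$ is Lipschitz. If $y$ is a constant delay of $G$, finiteness of $\mathcal E$ and Barbalat's lemma give $\limsup G\le\overline G$. ∎

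If $\underline S_G>0$, then $b\ge\underline S_Ge^{-\overline X\mathbb ET_0/2}$. The rate $\mu$ can then be chosen independently of the sensitivity range, and the bound (13) grows only logarithmically with that range.

## 4 Comparative Evaluation Against Personalized Controllers

### 4.1 A Limitation for Every Controller

In Sections 4.1 and 4.2, the sensor is $y(t)=G(t-\overline\theta)$.

Fix a patient and an initial history with bounded input. A *personalized controller* assigns a measurable input $u\in[0,\overline u]$ to each disturbance $(D,S_G)$, subject to one restriction: disturbances that agree before time $t$ produce inputs that agree before time $t+\overline\theta$. This includes every well-posed deterministic feedback from $y$. The controller may know the patient exactly and may suspend basal insulin.

**Theorem 4.1.** Let Assumptions 2 and 3 hold, and consider a patient with $K=K_{\rm ref}$. Put $X_{\max}=S_I(\overline u-u_b)$, and let

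$$\dot\ell^\sharp=\phi(\ell^\sharp)-\underline X-(X_{\max}-\underline X)K_0(t),\qquad\ell^\sharp(0)=0.\tag{21}$$

Suppose that $\ell^\sharp(\tau)>W$ for some $\tau$. Then, for every personalized controller that guarantees $G\ge\underline G$, some admissible disturbance gives $\limsup G>\overline G$ and $\mathcal E=\infty$.

**Proof.** Choose $\delta>0$ with $\ell^\sharp(\tau)>W+2\delta$. We show that any disturbance given up to a time $t_a\ge0$ can be continued so that $\ell$ later exceeds $W+\delta$.

**Step 1: a long fast.** Continue with $D=0$ and $S_G=\underline S_G$, and let $w=S_I(u-u_b)$ be the resulting scaled input. Write $\langle\cdot\rangle_N$ for the average over $t\in[t_a,t_a+N]$.

During the fast, $\ell\ge0$, and hence $\dot\ell\le\underline X-X$. Thus $\limsup_N\langle X\rangle_N\le\underline X$. A time shift by $s$ changes the average of $w$ by at most $2\|w\|_\infty\min\{1,|s|/N\}$. Dominated convergence in (2) therefore gives

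$$\limsup_{N\to\infty}\,\langle w\rangle_N\le\underline X.\tag{22}$$

**Step 2: choice of the meal time.** If the fast is interrupted at time $t$, the input is unchanged before $t+\overline\theta$. Whatever the controller does afterwards,

$$X(t+s)\le\xi_t(s):=\mathbb E\big[w(t+\overline\theta+s-T_0);\,T_0>s\big]+X_{\max}K_0(s).$$

By (22) and the shift estimate, uniformly for $s\in[0,\tau]$,

$$\langle\xi_t(s)\rangle_N\le\underline X+(X_{\max}-\underline X)K_0(s)+o(1).$$

Let $\ell_t(s)$ solve $d\ell_t/ds=\phi(\ell_t)-\xi_t$ with $\ell_t(0)=0$. Jensen's inequality gives

$$\frac d{ds}\langle\ell_t\rangle_N\ge\phi\big(\langle\ell_t\rangle_N\big)-\langle\xi_t\rangle_N.$$

Since $\phi$ is decreasing, comparison with (21) yields $\langle\ell_t(\tau)\rangle_N\ge\ell^\sharp(\tau)-o(1)$. Hence some $t\ge t_a$ has $\ell_t(\tau)>W+\delta$.

**Step 3: the meal.** On $[t,t+\tau]$, take $D=\overline D$, and let $S_G(t+s)$ attain the maximum in (4) at $\ell_t(s)$. Since $\ell(t)\ge0$ and $X(t+s)\le\xi_t(s)$, comparison gives $\ell(t+\tau)>W+\delta$.

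Repeat the construction from $t_a=t+\tau+1$. This yields one disturbance with infinitely many such excursions. Because $\dot\ell$ is bounded below, each excursion stays above $W+\delta/2$ for at least a fixed time. Hence $\mathcal E=\infty$. ∎

### 4.2 When Personalization Gains Nothing

**Corollary 4.2.** Let Assumptions 1–3 hold with $y(t)=G(t-\overline\theta)$. Suppose that one of the following holds:

- **(A)** $K_{\rm ref}$ is a unit step. The pump limit and the sensitivity range are arbitrary.
- **(B)** $\underline S_I(\overline u-u_b)=\overline X$, so the most resistant patient has no pump reserve. The reference curve is arbitrary.

If every patient has a personalized controller meeting the three requirements of Problem 2.1, then (FC1) holds and (FC2) holds with $\varepsilon=0$.

Conversely, suppose these two conditions hold. Then, for every $\underline G'<\underline G$ sufficiently close to $\underline G$, the single controller (7)–(10) solves Problem 2.1 on $[\underline G',\overline G]$ for the whole population, from a basal start.

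**Proof.** Theorem 4.1, applied to the patient $(K_{\rm ref},\underline S_I)$, gives $\ell^\sharp\le W$. If (FC1) failed, this would imply $\dot\ell^\sharp\ge\overline X-\max\{\underline X,X_{\max}\}>0$ at all times, a contradiction.

In case (B), $\ell_*=\ell^\sharp$. In case (A), the two functions agree on $[0,T_0]$, and after that time $W$ is an equilibrium of (11). So (FC2) holds with $\varepsilon=0$ in both cases.

For the converse, write $\underline G'=e^{-\eta}\underline G$ and design the controller for $[\underline G',\overline G]$ with $\varepsilon=\eta$. The constants $\overline X$ and $a$ are unchanged, $\underline X$ does not decrease, and Assumption 3 persists for small $\eta$. The new meal challenge starts from the same glucose level $\underline G$ and receives at least as much insulin action. It therefore stays at or below $\overline G$, and Theorem 3.3(b) applies. ∎

### 4.3 The Linear Model

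In the long-term model of [8], equation (1) is replaced by $\dot G=D-X$. Among controllers that never go below basal, the result is then exact for every reference curve and every adequate pump.

**Proposition 4.3.** Consider $\dot G=D-X$ with (2)–(3) and Assumptions 1 and 2. Let $\overline\nu=0$, let $S_I$ be known, and suppose $S_I(\overline u-u_b)\ge\overline D$.

**(i)** Suppose $\overline G-\underline G\ge\overline D\,\mathbb ET_0+\eta$. Define $J$ with $H=1-K_0$, and set

$$v=\overline D\,\Psi\big((y-\underline G-J)/\eta\big),\qquad u=u_b+v/S_I.$$

From a basal start with $G(0)\le\underline G+\eta$, this law holds the tube for every $K\ge K_{\rm ref}$.

**(ii)** Let $K=K_{\rm ref}$ and $\theta\equiv\overline\theta$. Every personalized controller that has $u\ge u_b$ at all times and guarantees $G\ge\underline G$ gives $\limsup G\ge\underline G+\overline D\,\mathbb ET_0$ under $D\equiv\overline D$.

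**Proof.** For (i), take $\ell=G-\underline G$, $W=\overline G-\underline G$, $a=\underline X=0$ and $\phi\equiv c=\overline X=\overline D$. Then (5) and (6) hold, and $\ell_*(t)=\eta+\overline D\int_0^t(1-K_0)\le W$. The start is a fasting start, so Lemmas 3.1–3.2 and Steps 1–3 of the proof of Theorem 3.3 apply unchanged.

For (ii), we may assume that $G$ is bounded. The long-run average of $w=S_I(u-u_b)\ge0$ is then $\overline D$. If the meal stopped at time $t$, the insulin given before $t+\overline\theta$ would still act. Safety therefore requires

$$G(t)-\underline G\ge\int_0^\infty\big(1-K_0(r)\big)\,w(t+\overline\theta-r)\,dr.$$

Average over $t$ and apply Fatou's lemma. ∎

### 4.4 Explicit Thresholds and Robustness

Return to (1) with $S_G$ known. Equation (11) is then linear in glucose, and an integrating factor shows that (FC2) is equivalent to

$$\overline G-e^\varepsilon\underline G\ \ge\ c\,\overline G\int_0^\infty\big(1-K_0(t)\big)\exp\Big(at-c\int_0^t(1-K_0)\Big)dt.\tag{23}$$

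In case (A), with $\varepsilon=0$ and $a_0=S_GG_b/\underline G$, this becomes

$$\overline G-\underline G\ \ge\ \overline D\,\frac{1-e^{-a_0T_0}}{a_0},\tag{24}$$

where the right side is $\overline DT_0$ if $S_G=0$.

**Table 1.** The threshold (24) on $\overline D$, in mg/dL/min, for the tube 70–180 mg/dL, $G_b=80$ mg/dL and a pump satisfying (FC1).

| $S_G$ (min⁻¹) | $T_0=30$ min | $T_0=60$ min | $T_0=120$ min | Constant infusion |
|---|---|---|---|---|
| 0 | 3.67 | 1.83 | 0.92 | 0 |
| 0.007 | 4.12 | 2.31 | 1.43 | 0.88 |
| 0.028 | 5.70 | 4.12 | 3.60 | 3.52 |

The next two remarks extend the fasting-start guarantee of Theorem 3.3(a). In each, the controller, (FC2) and the fasting start use the modified constants. They give sufficient conditions only.

**Remark 4.4 (Slow tails).** By Lemma 3.1, (FC2) fails if a compartment of the reference chain has rate at most $a$. Spare pump capacity allows such a tail to be treated as a disturbance.

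Fix $\beta\in(0,1/2)$ and write $K=(1-\beta)K_1+\beta K_2$, where $K_1=\min\{1,K/(1-\beta)\}$. Replace $K_{\rm ref}$, $c$ and $\underline X$ by

$$\min\Big\{1,\frac{K_{\rm ref}}{1-\beta}\Big\},\qquad c'=\frac{1-\beta}{1-2\beta}\,c,\qquad\underline X'=\overline X-c'.$$

Deliver $u=u_b+\big(\underline X'+v/(1-\beta)\big)/S_I$, and assume these rates lie in $[0,\overline u]$.

The contribution of $K_2$ to $X$ lies between $0$ and $\beta c'/(1-\beta)=\underline X-\underline X'$. Hence

$$\underline X'+\int v(t-r)\,dK_1(r)\ \le\ X(t)\ \le\ \underline X+\int v(t-r)\,dK_1(r).$$

Step 1 of the proof of Theorem 3.3 uses only the right inequality, and Step 2 only the left. So the tube is held.

For example, take the nominal values of [2]: $S_G=0.028$, $P_2=0.025$, $n=5/54$ and $G_b=80$. Let $\overline\theta=5$, $\overline D=4.2$, $\beta=1/4$ and $\varepsilon=0.1$. Bounding the exponent in (23) by $at$, the right side is below 101, while the left side exceeds 102. The tube 70–180 mg/dL is therefore held for this patient and for every faster pathway of the same sensitivity.

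**Remark 4.5 (Varying sensitivity).** Suppose (2) is multiplied by an unknown time-varying factor in $[1,\rho]$. Replace $\underline X$ by $\underline X/\rho$, replace $c$ by $c'=\overline X-\underline X/\rho$, and use $\rho J$ in (8). Step 1 then holds with $\rho q_v$ in place of $q_v$. Since $J\le c'(M-1)/a$, Step 2 holds whenever $\varepsilon\ge\eta+\overline\nu+(\rho-1)c'(M-1)/a$.

## 5 Discussion and Future Work

The controller never estimates the patient's action curve. Its guarantee comes from applying Lemma 3.2 twice: to the insulin delivered, which protects the lower limit, and to the insulin withheld, which protects the upper limit.

Corollary 4.2 concerns the tube guaranteed for the whole population. An individual fast patient may still obtain a narrower tube through personalization. With unknown sensitivity, the guarantee also permits hyperglycemia, up to the total in (13).

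Three questions remain open.

1. For the Bergman equation with a gradual reference curve and pump reserve in every patient, Theorems 3.3 and 4.1 leave a gap. The nominal example of [2] lies in this regime, where Remark 4.4 gives a guarantee that is not claimed to be optimal.
2. The proofs use that $K$ is constant in time, so they do not cover absorption rates that change during operation.
3. Only one glucose compartment is modeled. Linear subcutaneous insulin compartments and bounded sensor delays are covered, but the full simulator of [17] is not.

## 6 Conclusion

Under a pump condition and one scalar meal challenge, a capped insulin-on-board law protects every Bergman patient whose insulin pathway is no slower than a reference. With known sensitivity and a fasting start, it holds the tube at all times. With unknown sensitivity, it avoids hypoglycemia and incurs finite measured hyperglycemic exposure. For the sensor and the two populations of Corollary 4.2, the conditions are also necessary, so identifying each patient cannot improve the common tube by more than an arbitrarily small margin.
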